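\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\textbf{\Large Minimum Entropy Submodular Optimization\\ (without a Covering Coefficient)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bound of Bonchi\c{s} and Istrate on the greedy algorithm for minimum entropy submodular set cover. The proof consists of one inequality, valid at every threshold $t>0$, and its integral against $dt/t$.

It yields more than the original statement: on every polymatroid the greedy solution is within $\log_2 e$ bits of the optimum, whatever the value of the covering coefficient. The guarantee for minimum entropy spanning trees follows without network flows, and extends to all matroids.
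\end{abstract}

\section{Introduction}

Guarantees for greedy covering algorithms often survive when the number of covered elements is replaced by an arbitrary monotone submodular function. The classical example is Wolsey's analysis of submodular set cover \cite{Wol82}. This paper is about the same phenomenon when the objective is entropy.

The minimum entropy set cover problem is due to Halperin and Karp \cite{HK05}, who proved that the greedy algorithm has constant additive error. Cardinal, Fiorini and Joret \cite{CFJ08} lowered the constant to $\log_2 e$, and showed that achieving $\log_2 e-\varepsilon$ is NP-hard for every $\varepsilon>0$. They gave a second analysis, by dual fitting, in \cite{CFJ12}.

Bonchi\c{s} and Istrate \cite{BI14} extended the problem to polymatroids.\footnote{See also the later conference paper \cite{IBD16}, which we have not been able to consult. Our numbered references are to \cite{BI14}.} Their analysis is modelled on the one for set cover. Each coordinate of an optimal solution is distributed among the greedy steps, subject to capacities that stand in for the sizes of set intersections. Telescoping identities for these capacities lead to an inequality with a product of factorials, which is then estimated. The distribution may overload a greedy step by some factor $\alpha$, and so their main theorem carries a term $(1-1/\alpha)\log_2 n$. Each application needs a further argument to remove this term. For spanning trees the argument uses multi-level network flows and a sequence of edge exchanges. The companion paper \cite{BI12} treats R\'enyi entropies by the same decomposition.

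In this paper we do not decompose the optimal solution at all. We ask only how much remains to be covered once the greedy gain has dropped to $t$. For any solution $x$ the answer is at most $\sum_j\min(x_j,t)$, and one integration turns this into an additive error of $\log_2 e$. The theorem of \cite{BI14} is a weighted average of this bound and the trivial bound $\log_2 n$.

Both ingredients have precedents. The estimate of a submodular function by a sum of marginal gains is the standard one of Nemhauser, Wolsey and Fisher \cite{NWF78}. The idea of bounding the remaining mass by $\sum_j\min(x_j,t)$ and integrating to obtain $\log_2 e$ appears in work of Compton, Katz, Qi, Greenewald and Kocaoglu \cite[Section~4.2]{CKQGK23} on a different problem, minimum entropy coupling, where it recovers a bound of Compton \cite{Com22}. Our contribution is to observe that submodularity alone gives such a bound on the remaining mass. We know of no earlier proof of the $\log_2 e$ guarantee for general polymatroids.

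Section~\ref{prelim} defines the problem and the algorithm, and Section~\ref{coef} states the theorem of Bonchi\c{s} and Istrate. Section~\ref{main} contains the proof. Section~\ref{apps} derives the applications. The Appendix shows by an example that the new bound is strictly stronger.

\section{Preliminaries}\label{prelim}

Let $U$ be a finite set. A function $f:\mathcal P(U)\to\mathbf R_+$ is a \emph{polymatroid} if $f(\emptyset)=0$, $f$ is nondecreasing under inclusion, and $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq U$. Throughout, $n=f(U)>0$.

Write $f(j\mid A)=f(A\cup\{j\})-f(A)$. If $A\subseteq B$ then $f(j\mid B)\le f(j\mid A)$: for $j\in B$ the left side is zero, and otherwise this is submodularity for $A\cup\{j\}$ and $B$. Adding the elements of a set $S$ to a set $W$ one at a time, we obtain the inequality of \cite{NWF78}:
\begin{equation}\label{nwf}
f(S)\le f(W\cup S)\le f(W)+\sum_{j\in S}f(j\mid W).
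\end{equation}

For $x\in\mathbf R_+^U$ let $x(S)=\sum_{j\in S}x_j$. We call $x$ a \emph{cover} of $f$ if $x(U)=n$ and $x(S)\le f(S)$ for all $S\subseteq U$. Its entropy is
\[
\Ent(x)=\sum_{j:\,x_j>0}\frac{x_j}{n}\log_2\frac{n}{x_j}.
\]

\begin{definition}[\cite{BI14}]
{\bf [MIN-ENTROPY SUBMODULAR SET COVER] (MESSC):}
\begin{enumerate}
\item {[GIVEN:]} An integer-valued polymatroid $f$ on $U$.
\item {[SOLUTIONS:]} The covers of $f$ with integer coordinates.
\item {[OBJECTIVE:]} Minimize the entropy. We denote the minimum by $\mathrm{OPT}$.
\end{enumerate}
\end{definition}

\subsection{The Greedy Algorithm}

Start from $W_0=\emptyset$. As long as $f(W_{r-1})<n$, pick an element $i_r$ maximizing $f(i_r\mid W_{r-1})$, with ties broken arbitrarily, and put
\[
\Delta_r=f(i_r\mid W_{r-1}),\qquad W_r=W_{r-1}\cup\{i_r\}.
\]
Each gain $\Delta_r$ is positive, by \eqref{nwf} with $S=U$. Hence the algorithm stops after some $l\le|U|$ steps, with $\Delta_1+\dots+\Delta_l=n$. It outputs the vector $y$ with $y_{i_r}=\Delta_r$ and all other coordinates zero. As is well known, $y$ is a cover, since
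\[
y(S)\le\sum_{r:\,i_r\in S}f(i_r\mid W_{r-1}\cap S)=f(W_l\cap S)\le f(S).
\]

\section{The Covering Coefficient}\label{coef}

The following definition is needed only to state the theorem of \cite{BI14}.

\begin{definition}[{\cite[Definition~5]{BI14}}]\label{defalpha}
Fix an instance of MESSC and a run of the greedy algorithm, and let $a_r^j=f(j\mid W_{r-1})-f(j\mid W_r)$. The \emph{covering coefficient} is the least $\alpha>0$ for which there are an optimal solution $x$ and integers $0\le Z_r^j\le a_r^j$ with
\begin{equation}\label{alpha}
\sum_{r=1}^l Z_r^j=x_j\quad(j\in U),\qquad
\sum_{j\in U}Z_r^j\le\alpha\Delta_r\quad(1\le r\le l).
\end{equation}
\end{definition}

\begin{theorem}[Bonchi\c{s} and Istrate {\cite[Theorem~2]{BI14}}]\label{bi}
On every instance of MESSC the greedy cover $y$ satisfies
\[
\Ent(y)\le\frac1\alpha\bigl(\mathrm{OPT}+\log_2e\bigr)+\Bigl(1-\frac1\alpha\Bigr)\log_2n.
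\]
\end{theorem}

\section{Main Result}\label{main}

We prove the following stronger statement, in which neither $f$ nor $x$ has to be integral.

\begin{theorem}\label{thm}
For every polymatroid $f$ and every cover $x$ of $f$, the greedy cover $y$ satisfies
\[
\Ent(y)\le\Ent(x)+\log_2e.
\]
\end{theorem}

\begin{claim}\label{threshold}
For every $t>0$,
\begin{equation}\label{key}
\sum_{r:\,\Delta_r\le t}\Delta_r\ \le\ \sum_{j\in U}\min(x_j,t).
\end{equation}
\end{claim}

\begin{proof}
If all gains exceed $t$, the left side is zero. Otherwise let $W$ be the set of elements chosen before the first step whose gain is at most $t$. The left side is then at most $n-f(W)$, and the greedy rule gives $f(j\mid W)\le t$ for all $j$. Let $S=\{j:x_j>t\}$. By \eqref{nwf} we have $x(S)\le f(S)\le f(W)+t|S|$, so
\[
n-f(W)\le x(U\setminus S)+t|S|=\sum_{j\in U}\min(x_j,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
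Divide \eqref{key} by $t$ and integrate over $0<t\le n$. On the left, step $r$ contributes $\int_{\Delta_r}^n\Delta_r\,dt/t$. On the right, a coordinate $x_j>0$ contributes $\int_0^{x_j}dt+\int_{x_j}^n x_j\,dt/t$. Since the $x_j$ sum to $n$, we get
\[
\sum_{r=1}^l\Delta_r\ln\frac n{\Delta_r}\ \le\ n+\sum_{j:\,x_j>0}x_j\ln\frac n{x_j}.
\]
Dividing by $n\ln2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bi}]
Summing \eqref{alpha} gives $n=\sum_{r,j}Z_r^j\le\alpha n$, so $\alpha\ge1$. Theorem~\ref{thm} gives $\Ent(y)\le\mathrm{OPT}+\log_2e$. Also $\Ent(y)\le\log_2n$, because every $\Delta_r$ is a positive integer. Add these two bounds with weights $1/\alpha$ and $1-1/\alpha$.
\end{proof}

The last step works for any real number at least $1$ in place of $\alpha$. It therefore also gives the variant with a multi-level flow coefficient $\beta\ge1$ \cite[Proposition~6]{BI14}, without the extra term $\beta\log_2\beta$ that appears there.

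\section{Applications: Set Cover, Orientations, Spanning Trees and Cooperative Games}\label{apps}

The three combinatorial applications in \cite{BI14} can now be handled together. Let $M$ be a matroid of positive rank on a finite set $E$, with rank function $\rho$, and let $(P_j)_{j\in U}$ be sets whose union is $E$. An \emph{assigned base} is a base of $M$ in which each element is assigned to an index $j$ such that $P_j$ contains it. Its entropy is that of its \emph{load vector}, which counts the elements assigned to each index.

\begin{itemize}
\item If all subsets of $E$ are independent, minimizing this entropy is the Minimum Entropy Set Cover problem.
\item If, moreover, $E$ is the edge set of a graph and $P_j$ consists of the edges at vertex $j$, it is the Minimum Entropy Orientation problem.
\item With the same sets $P_j$ and the cycle matroid of a connected graph, it is the Minimum Entropy Spanning Tree problem.
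\end{itemize}

Put $P(S)=\bigcup_{j\in S}P_j$ and $f(S)=\rho(P(S))$. This is a polymatroid, because $\rho$ is one, $P(S\cup T)=P(S)\cup P(T)$, and $P(S\cap T)\subseteq P(S)\cap P(T)$.

\begin{proposition}\label{matroid}
The greedy cover of $f$ is the load vector of an assigned base, and its entropy exceeds the minimum over all assigned bases by at most $\log_2e$.
\end{proposition}

\begin{proof}
Let $B_0=\emptyset$, and for $r=1,\dots,l$ extend $B_{r-1}$ to a maximal independent subset $B_r$ of $P(W_r)$. This adds $\Delta_r$ elements. By the maximality of $B_{r-1}$ none of them is in $P(W_{r-1})$, so all are in $P_{i_r}$ and can be assigned to $i_r$. This makes $B_l$ an assigned base with load vector $y$.

In any assigned base, the elements assigned to indices in $S$ form an independent subset of $P(S)$. Its load vector is therefore a cover of $f$, and Theorem~\ref{thm} applies.
\end{proof}

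The spanning tree case is \cite[Theorem~3]{BI14}.

Finally, regard an arbitrary polymatroid $f$ as the cost function of a concave cooperative game. Its covers are the allocations in the core. The \emph{strictly egalitarian worst-case fairness} of \cite{BI14} is the largest divergence of a normalized core allocation $x/n$ from the uniform distribution. This divergence equals $\log_2|U|-\Ent(x)$, so by Theorem~\ref{thm} the greedy allocation comes within $\log_2e$ of the maximum in every such game.

\section{Conclusions}

The greedy guarantee for minimum entropy set cover holds unchanged for polymatroids. Set cover is a special case of both MESSC and the matroid problem of Proposition~\ref{matroid}. By the hardness result of \cite{CFJ08}, no polynomial-time algorithm achieves a smaller constant for either problem unless $\mathrm P=\mathrm{NP}$. This supplies the tight result for matroids asked for in \cite{BI14}. We have not addressed whether $\log_2e$ is the best constant for spanning trees.

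\section*{Appendix: An Instance with $\alpha>1$}

One cannot obtain Theorem~\ref{thm} from Theorem~\ref{bi} by showing that $\alpha$ always equals $1$. Let $U=\{1,2,3\}$, let $K$ be a positive integer, and define $f$ by
\[
\begin{array}{c|cccccccc}
S&\emptyset&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&U\\ \hline
f(S)/K&0&5&5&6&10&9&9&10
\end{array}
\]
We measure gains, covers and the numbers $a_r^j,Z_r^j$ in units of $K$. The marginal gains of element $1$ over $\emptyset,\{2\},\{3\},\{2,3\}$ are $5,5,3,1$, and element $2$ is symmetric to it. Those of element $3$ over $\emptyset,\{1\},\{2\},\{1,2\}$ are $6,4,4,0$. They are nonnegative and do not increase under inclusion, so $f$ is a polymatroid.

The covers are described by $1\le x_1,x_2\le5$, $x_1+x_2\ge4$ and $x_3=10-x_1-x_2$. They form a pentagon with vertices
\[
(5,5,0),\quad(5,1,4),\quad(1,5,4),\quad(3,1,6),\quad(1,3,6).
\]
The first has entropy $1$ and the others have entropy above $1.29$. By concavity of entropy, $(5,5,0)$ is the unique optimum.

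Up to symmetry the greedy order is $3,1,2$, with gains $(6,3,1)$. Hence $(a_r^1)_r=(2,3,0)$ and $(a_r^2)_r=(2,2,1)$. Both rows sum to $5$, so Definition~\ref{defalpha} forces $Z_r^1=a_r^1$, $Z_r^2=a_r^2$ and $Z_r^3=0$. The three greedy steps receive $(4,5,1)$, and $\alpha=5/3$. The bound of Theorem~\ref{bi} is thus
\[
\tfrac35(1+\log_2e)+\tfrac25\log_2(10K),
\]
which tends to infinity with $K$. Theorem~\ref{thm} gives $1+\log_2e$ for every $K$.

\end{document}
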